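# Be Stubborn First, Ask Questions Later

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a model is **AG EF** terminating, then a reduced state space built with strong stubborn sets ignores no transition. This paper asks whether such a state space, when finite, helps to answer reachability questions that are posed only after it has been built. The question is studied for Petri nets. For safe nets the answer is yes. The reduced state space yields a polynomial-size existential Presburger formula for the reachability relation on the full state space. Shortest paths in the full state space have length $O(|P|\,|R|)$, where $|P|$ is the number of places and $|R|$ the number of reduced states. The formula also exists for unbounded nets with inhibitor arcs, provided that the stubborn sets obey one extra rule on shared output places. With only the standard rules, the answer is no. Even when a reduced state space of linear size is given, submarking reachability is PSPACE-complete for 2-bounded nets and Ackermann-complete for arbitrary nets without inhibitor arcs.

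## I. Introduction

Stubborn set methods save effort by leaving most reachable states unvisited. To make sure that the states of interest are not lost, the verification question is usually fixed in advance. It may take the form of an observer transition [1], [2], a goal that guides the choice of the sets [3], [4], or a set of visible actions [5]. A new question then calls for a new reduced state space.

Valmari [1] proposed to make models **AG EF** terminating, meaning that a terminal state stays reachable whatever happens. He proved that this property can be checked from the reduced state space, and that it removes the need for a condition against ignoring. Every execution of such a model can be extended to a terminal state, and the reduced state space contains a permutation of the extended execution. So every reachable state leaves some trace in the reduced state space, although no question was used to build it.

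The present paper asks whether the unvisited states can be recovered from these traces. The model itself determines its reachable states, so the issue is the cost of recovering them. We study the following problem.

> **Late reachability.** The input is a Petri net, a finite **AG EF** terminating reduced state space of it, and token counts for some of its places. Does some reachable marking have these token counts?

The answer depends on how the stubborn sets treat two transitions that add tokens to the same place. Such transitions commute, so the standard rules allow one to be in the set without the other. Let R3 be the rule that forbids this when the one in the set is enabled. We prove the following classification.

| nets | standard rules | standard rules and R3 |
|---|---|---|
| safe | NP-complete | NP-complete |
| 2-bounded | PSPACE-complete | NP-complete |
| arbitrary, without inhibitor arcs | Ackermann-complete | NP-complete |

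The PSPACE and Ackermann entries are the complexities of the same problems when no reduced state space is given at all. The NP entries remain valid with inhibitor arcs, for which reachability is undecidable in general. They follow from a polynomial-size formula for the reachability relation on all reachable markings. For safe nets, the formula exists however the strong stubborn sets were computed. We also prove that for safe nets, and for $k$-bounded nets under R3, a small reduced state space forces the full state space to have a small diameter.

Several earlier ideas are close. The trace automata of Godefroid and Wolper [6] represent all executions, up to commutation under a fixed independence relation and up to taking prefixes. Bounded representatives of unbounded executions have been used to verify FIFO systems [7], [8]. A complete unfolding prefix represents all reachable markings of a bounded net, and extracting a marking from it is NP-complete [9]. Our way of following an execution in the reduced state space is the customary one in stubborn set proofs [2], [5]. Our formula borrows a technique from reversal-bounded counter machines [10], [11]. To our knowledge, the formula, the diameter bound, and the classification above are new for stubborn sets.

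Section II illustrates the problem, and Section III gives the background. The positive results are proven in Section IV and the negative ones in Section V. Section VI discusses the price of R3 and what remains open.

## II. A Motivating Example

We write markings as sums of places, and transitions as rewriting rules. Consider a producer that may stop, an unbounded buffer $x$, and a consumer:

$$\mathsf{put}: run \to run+x,\qquad \mathsf{stop}: run\to 0,\qquad \mathsf{get}: x\to 0 .$$

The initial marking is $run$. If the stubborn set is $\{\mathsf{get}\}$ whenever $x$ is marked, then the reduced state space has only the three states $run$, $run+x$, and $0$. It is **AG EF** terminating.

The marking $run+5x$ is not visited. To recover it, walk along the reduced path $(\mathsf{put}\ \mathsf{get})^5$, *keep* each $\mathsf{put}$, and *skip* each $\mathsf{get}$. After the first skipped step, the true value of $x$ no longer agrees with its value on the path. From then on, however, it only grows. Section IV turns this observation into a general method.

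Now replace the producer by two transitions $a$ and $b$, each of which can fire once and adds a token to $x$. The standard rules permit a reduced state space that consists of the single path $b\ \mathsf{get}\ a\ \mathsf{get}$. Suppose that we try to recover the execution $a\ \mathsf{get}$ by keeping $a$ and the first $\mathsf{get}$. We obtain $\mathsf{get}\ a$, which is not an execution. The kept $\mathsf{get}$ has borrowed a token from the skipped $b$.

Here the damage can be repaired by keeping the other $\mathsf{get}$. Section V shows that in general, borrowed tokens can hide the entire behaviour of a net.

## III. Background on Petri Nets and Stubborn Sets

A net has finite sets $P$ of places and $T$ of transitions, and an initial marking $\hat s\in\mathbb N^P$. Each transition $t$ has vectors $\mathit{pre}(t),\mathit{post}(t)\in\mathbb N^P$ and a set of places that it *tests* for zero (its inhibitor arcs). It is enabled at $s$ if and only if $s\ge \mathit{pre}(t)$ and all places that it tests are empty. So its enabling condition restricts each place to an interval of values. Firing $t$ adds $\Delta(t)=\mathit{post}(t)-\mathit{pre}(t)$. We extend $\Delta$ additively to sequences. Numbers in inputs are written in binary.

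We say that $t$ *needs* $p$ if $\mathit{pre}(t)(p)>0$. It *increases* or *decreases* $p$ according to the sign of $\Delta(t)(p)$. A transition that decreases a place also needs it. A net is *$k$-bounded* if no reachable marking has more than $k$ tokens in a place, and *safe* if it is 1-bounded.

Two transitions *conflict* if one of them decreases a place that the other needs, or increases a place that the other tests. They *collide* if they increase a common place.

**Lemma 1 (old).** *Assume that $s\xrightarrow{ut}s'$, that $t$ is enabled at $s$, and that $t$ conflicts with no transition in the sequence $u$. Then $s\xrightarrow{tu}s'$.*

*Proof.* Let a transition $a$ of $u$ be fired at the marking $s''$. We show that $a$ is enabled at $s''+\Delta(t)$. If $t$ increases $p$, then $a$ does not test $p$, so its condition on $p$ still holds. If $t$ decreases $p$, then nothing in $u$ needs $p$, so $s''(p)\ge s(p)\ge \mathit{pre}(t)(p)>0$. Thus $a$ neither needs nor tests $p$, and the value of $p$ stays nonnegative. ∎

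The *reduced state space* is built from $\hat s$ by firing, at each found marking $s$, the enabled members of a set $\mathcal T(s)\subseteq T$. As in [1], its states, edges, and paths are called r-states, r-edges, and r-paths. The set of r-states is $R$. The strong stubborn set conditions below are assumed throughout. In them, $s_0$ is an r-state, $t\in\mathcal T(s_0)$, and $t_1,\dots,t_n\notin\mathcal T(s_0)$.

- **D0.** Unless $s_0$ is terminal, some member of $\mathcal T(s_0)$ is enabled at $s_0$.
- **D1.** $s_0\xrightarrow{t_1\cdots t_nt}s'$ implies $s_0\xrightarrow{tt_1\cdots t_n}s'$.
- **D2.** If $t$ is enabled at $s_0$ and $s_0\xrightarrow{t_1\cdots t_n}s_n$, then $t$ is enabled at $s_n$.

The *standard rules* for computing the sets are the following (see, for instance, [2], [4]).

- **R1.** If $t\in\mathcal T(s)$ is enabled, then every transition that conflicts with $t$ is in $\mathcal T(s)$.
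- **R2.** If $t\in\mathcal T(s)$ is disabled, then it has a *scapegoat* place $p$. Either $s(p)<\mathit{pre}(t)(p)$ and all transitions that increase $p$ are in $\mathcal T(s)$, or $t$ tests the nonempty place $p$ and all transitions that decrease $p$ are in $\mathcal T(s)$.

R1 gives D2. By R2, transitions outside the set cannot enable a disabled member, so Lemma 1 gives D1.

A state space is **AG EF** *terminating* if each of its states has a path to a terminal state. By [1, Theorem 3], the full state space has this property if and only if the reduced one has it. Our positive results need only a weaker condition. A reduced state space is *non-ignoring* if, for every r-state $r$ and every $t$ enabled at $r$, some r-path leads from $r$ to an r-state whose stubborn set contains $t$.

**Lemma 2 (old).** *An **AG EF** terminating reduced state space is non-ignoring.*

*Proof.* Let $t$ be enabled at $r$, and take an r-path from $r$ to a terminal state. If $t$ is in none of the stubborn sets along it, then D2 and D1 show, edge by edge, that $t$ stays enabled. This is impossible at a terminal state. ∎

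We will also use the following result [12].

**Theorem 3 (old).** *Given a finite directed multigraph and two of its vertices, one can construct in polynomial time an existential Presburger formula whose solutions are exactly the edge count vectors of the paths from the first vertex to the second. Paths may repeat edges.*

## IV. Recovering the Full State Space

The results of this section rely on one more condition, stated with the same conventions as D1 and D2.

- **D3.** If $t$ is enabled at $s_0$ and $t_1\cdots t_n$ can be fired at $s_0$, then $t$ neither conflicts nor collides with any $t_i$.

It is guaranteed by R1 together with the following rule.

- **R3.** If $t\in\mathcal T(s)$ is enabled, then every transition that collides with $t$ is in $\mathcal T(s)$.

R3 does not make the producer and the consumer of a buffer dependent. The first example of Section II obeys it, so infinite state spaces can still be reduced to finite ones. For safe nets, no extra rule is needed.

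**Lemma 4.** *In a safe net, D1 and D2 imply D3.*

*Proof.* Say that a transition *fixes* $p$ if it needs, tests, or changes $p$. In a safe net, $p$ then has the same value in all reachable markings that enable the transition. The value is 1 if the transition needs $p$, and 0 otherwise.

Let $t$ be enabled at $s_0$, and let $s_0\xrightarrow{t_1}s_1\cdots\xrightarrow{t_n}s_n$. By D2, $t$ is enabled at every $s_i$. So no $t_i$ changes a place that $t$ fixes. By D1, $t_i$ is enabled at both $s_{i-1}$ and $s_{i-1}+\Delta(t)$. So $t$ changes no place that $t_i$ fixes. This rules out both conflicts and collisions. ∎

The next theorem is the core of the section. It says that every path of the full state space can be replayed along an r-path so that each place is first monotone, then copies the r-path, and then is monotone again. *Monotone* means nondecreasing or nonincreasing.

**Theorem 5.** *Assume that the reduced state space is non-ignoring and obeys D3. Let $m$ be reachable, and let $m'$ be reachable from $m$. Then there are an r-path $r_0\xrightarrow{a_1}r_1\cdots\xrightarrow{a_N}r_N$ and markings $m=m_0,m_1,\dots,m_N=m'$ such that the following hold.*

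1. *Each step $j$ is either* kept, *in which case $m_{j-1}\xrightarrow{a_j}m_j$, or* skipped, *in which case $m_j=m_{j-1}$.*
2. *For each place $p$ there are $\alpha_p,\beta_p\in\{0,\dots,N\}$ such that $j\mapsto m_j(p)$ is monotone on $[0,\alpha_p]$ and on $[\beta_p,N]$, and $m_j(p)=r_j(p)$ whenever $\alpha_p\le j\le\beta_p$. It is possible that $\alpha_p>\beta_p$.*

*Proof.* Let $\hat s\xrightarrow{\sigma}m\xrightarrow{\tau}m'$. Give the letters of $\sigma$ colour 1 and those of $\tau$ colour 2.

*The r-path.* We maintain an r-state $r$ and a word $w$ that can be fired at $r$. Initially $r=\hat s$ and $w=\sigma\tau$. While $w$ is nonempty, one of two cases applies.

- Some letter of $w$ is in $\mathcal T(r)$. Write $w=utv$, where $t$ is the first such letter. By D1, $t$ labels an r-edge from $r$, and $uv$ can be fired after it. Take this edge and replace $w$ by $uv$. The step has the colour of $t$, and it *overtakes* the letters of $u$.
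- No letter of $w$ is in $\mathcal T(r)$. The first letter of $w$ is enabled at $r$. Choose a shortest r-path to an r-state whose stubborn set contains that letter, and take its first edge. By D2 and D1, $w$ can still be fired afterwards. The step has colour 3, and it *overtakes* all letters of $w$.

Each step either shortens $w$, or leaves $w$ unchanged and shortens the distance used in the second case. So the construction ends, after $N$ steps say. By D3, no step conflicts or collides with a letter that it overtakes. Also, every step overtakes all later steps of smaller colour.

We keep the steps of colour 2 and skip the others. So $m_j$ is $m$ plus the effect of the colour 2 steps among the first $j$, and $m_N=m'$. Let $A_j$ be the total effect of the colour 1 steps after step $j$. Let $C_j$ be the total effect of the colour 3 steps among the first $j$. Because $m=\hat s+\Delta(\sigma)$, we have

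$$m_j=r_j+A_j-C_j. \tag{1}$$

*First claim.* We prove by induction on $j$ that $m_j$ is a marking at which the remaining colour 2 letters can be fired in their original order. This holds for $j=0$, and skipped steps do not affect it.

Let step $j$ be a kept step with transition $t$. Just before it, let the remaining colour 2 letters be $utv$. Then $t$ is enabled at both $r_{j-1}$ and $m_{j-1}+\Delta(u)$. It overtakes $u$ and all remaining colour 1 letters. We show that it is enabled at $m_{j-1}$.

Assume that $t$ needs $p$. Then no letter of $u$ decreases $p$, and $A_{j-1}(p)\ge0$. If no letter of $u$ increases $p$ either, then $p$ has the same value at $m_{j-1}$ as at $m_{j-1}+\Delta(u)$, which suffices. Otherwise some letter of $u$ increases $p$. Every earlier colour 3 step overtook that letter and so does not collide with it. Hence $C_{j-1}(p)\le 0$, and (1) gives $m_{j-1}(p)\ge r_{j-1}(p)\ge \mathit{pre}(t)(p)$.

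Assume that $t$ tests $p$. Then no letter of $u$ increases $p$, and $A_{j-1}(p)\le0$. If no letter of $u$ decreases $p$ either, then $m_{j-1}(p)=0$. Otherwise some letter of $u$ decreases $p$, and no earlier colour 3 step conflicts with it. Hence $C_{j-1}(p)\ge0$, and (1) gives $m_{j-1}(p)\le r_{j-1}(p)=0$.

So $t$ is enabled at $m_{j-1}$. By Lemma 1, $tuv$ can be fired there. This completes the induction and proves the first claim.

*Second claim.* Let $\alpha_p$ be the number of the last colour 1 step that changes $p$, or 0 if there is none. Let $\beta_p+1$ be the number of the first colour 3 step that changes $p$, with $\beta_p=N$ if there is none. For $\alpha_p\le j\le\beta_p$ we have $A_j(p)=C_j(p)=0$, so $m_j(p)=r_j(p)$.

Two transitions that change $p$ in the same direction conflict or collide. Every kept step before step $\alpha_p$ overtakes it, and so can change $p$ only in the opposite direction. Every kept step after step $\beta_p+1$ is overtaken by it, and so can change $p$ only in the direction opposite to that step. This gives monotonicity on both intervals. ∎

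The first consequence is that a long shortest path cannot be hidden in a small reduced state space.

**Theorem 6.** *Assume that a $k$-bounded net has a non-ignoring reduced state space that obeys D3. If $m$ is reachable and $m'$ is reachable from $m$, then some path from $m$ to $m'$ has length less than*

$$\bigl(2(k+1)|P|+1\bigr)\,|R| .$$

*For safe nets, the bound $(4|P|+1)|R|$ holds without assuming D3.*

*Proof.* Apply Theorem 5. Define the *signature* of $j$ as the vector whose entry for $p$ is $*$ if $\alpha_p\le j\le\beta_p$, and $m_j(p)$ otherwise. The signature and $r_j$ together determine $m_j$.

As $j$ grows, the entry for $p$ changes at most twice to or from $*$. It changes from one number to another at most $k$ times in each of the two monotone intervals. So there are at most $2(k+1)|P|+1$ signatures. The kept steps thus form a path through at most $(2(k+1)|P|+1)|R|$ distinct markings, and removing its cycles gives the bound. The last claim follows from Lemma 4. ∎

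For safe nets, the bound is tight up to a constant factor. For $n\ge2$, take the initial marking $c_1+\sum_{i=1}^n idle_i$ and the transitions

$$c_j\to c_{j+1}\ \ (j<n),\qquad c_n+idle_i\to c_1+busy_i,\qquad busy_i\to idle_i,\qquad c_1\to0 .$$

Let the stubborn set consist of $busy_i\to idle_i$ when $busy_i$ is marked, and of all transitions otherwise. Then $|P|=3n$, $|R|=2n+1$, and the reduced state space is **AG EF** terminating. Marking every $busy_i$ at the same time takes $n^2$ steps.

The second consequence does not assume boundedness.

**Theorem 7.** *Let a net, possibly unbounded and with inhibitor arcs, be given together with a finite non-ignoring reduced state space that obeys D3. Then one can construct in polynomial time an existential Presburger formula $\Psi(m,m')$ such that for every reachable $m$, the formula holds if and only if $m'$ is reachable from $m$.*

*Proof.* A *block* from a marking $m$ to a marking $m'$ is an r-path, starting at any r-state $r$, whose steps are labelled as kept or skipped. The total effect of the kept steps must be $m'-m$. Each place $p$ must satisfy one of two conditions.

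- **(a)** $m(p)=r(p)$, and no skipped step changes $p$.
- **(b)** The kept steps do not change $p$ in both directions. Both $m(p)$ and $m'(p)$ satisfy the enabling condition on $p$ of every kept step.

The kept steps of a block can be fired from $m$ in the order of the path. In case (a), $p$ always has the same value as on the r-path. In case (b), its value stays between $m(p)$ and $m'(p)$, and enabling conditions are intervals.

Make a kept copy and a skipped copy of each r-edge. Whether a path of this multigraph is a block from $m$ to $m'$ depends only on its first vertex and its edge counts. The dependence is a Boolean combination of polynomially many linear constraints. Theorem 3 and a disjunction over the end vertices therefore give an existential formula for "there is a block from $m$ to $m'$".

Let $L=4|P|(|T|+2)+1$. Let $\Psi(m,m')$ say that there is a sequence of $L+1$ markings from $m$ to $m'$ in which each consecutive pair is connected by a block or by one transition firing. This is an existential formula of polynomial size, and it implies that $m'$ is reachable from $m$.

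For the converse, let $m$ be reachable and apply Theorem 5. The *thresholds* of $p$ are 1 and the numbers $\mathit{pre}(t)(p)$. Call step $j$ *critical* if there are a place $p$ and a threshold $c$ of $p$ such that

- $j\le\alpha_p$ or $j>\beta_p$, and
- exactly one of $m_{j-1}(p)$ and $m_j(p)$ is at least $c$.

By monotonicity, there are at most $2|P|(|T|+1)$ critical steps. Cut $[0,N]$ before and after each critical step, and at every $\alpha_p$ and $\beta_p$. This yields at most $L$ pieces. A critical step is kept, so it is a transition firing.

Consider any other piece $[i,l]$ and any place $p$. Neither $\alpha_p$ nor $\beta_p$ is strictly inside the piece. So it is contained in $[\alpha_p,\beta_p]$, in $[0,\alpha_p]$, or in $[\beta_p,N]$. In the first case $m_j(p)=r_j(p)$ throughout the piece, which gives (a). In the other cases $m_j(p)$ is monotone on the piece and crosses no threshold. The condition on $p$ of a kept step holds where that step is fired, so it holds throughout the piece. This gives (b).

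Thus the piece is a block from $m_i$ to $m_l$. Padding with empty blocks shows that $\Psi(m,m')$ holds. ∎

In particular, $\Psi(\hat s,\cdot)$ defines the set of reachable markings, which is therefore semilinear. Under the assumptions of Theorem 7, every first-order statement about reachable markings, the reachability relation between them, and linear constraints is decidable. For instance, one can decide whether two such nets have the same reachable markings. One can also decide whether the full state space is finite, which the proof of [1, Theorem 6] takes for granted.

**Theorem 8.** *Late reachability is NP-complete for reduced state spaces that obey D3, even with inhibitor arcs. This includes all reduced state spaces of safe nets. Hardness holds for safe nets without inhibitor arcs and for stubborn sets that obey R1, R2, and R3.*

*Proof.* Add the required token counts to $\Psi(\hat s,\cdot)$. Satisfiability of existential Presburger formulas is in NP. Safe nets are covered by Lemma 4.

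For hardness, let $X_1,\dots,X_n\subseteq X$ be an instance of exact cover. Take the initial marking $\mathit{off}+c_0+\sum_{x\in X} \mathit{free}_x$ and the transitions

$$g: \mathit{off}\to on,\qquad w_x: on+busy_x\to on+\mathit{free}_x,$$

$$c_{i-1}\to c_i,\qquad c_{i-1}+\sum_{x\in X_i}\mathit{free}_x\to c_i+\sum_{x\in X_i}busy_x .$$

The net is safe. Use the stubborn set $\{g\}$ initially. After that, use $\{w_x\}$ for the least $x$ such that $busy_x$ is marked, and $T$ if there is none. These sets obey D0, R1, R2, and R3. The reduced state space is acyclic and has at most $2+n+\sum_i|X_i|$ states.

While $\mathit{off}$ is marked, no $w_x$ has fired. So $\mathit{off}+c_n+\sum_{x\in X}busy_x$ is reachable if and only if an exact cover exists. ∎

## V. The Standard Rules Do Not Suffice

The nets of this section have no inhibitor arcs, and all their arcs have weight 1. Their stubborn sets obey D0, R1, and R2. Their reduced state spaces are **AG EF** terminating, have linear size, and never show more than one token in a place.

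The first construction shows that Lemma 4 cannot be pushed beyond safe nets. It stores a bit as the order in which a process asks for two keys. The reduced state space lends both keys in advance, and so loses the bit.

**Theorem 9.** *Under the standard rules, late reachability is PSPACE-complete for 2-bounded nets.*

*Proof.* Membership follows by guessing an execution one marking at a time.

For hardness, consider programs with $n$ bits, initially 0, a set $Q$ of control states, and a set $E$ of edges. An edge $(q,i,a,b,q')$ leads from $q$ to $q'$, requires bit $i$ to be $a$, and sets it to $b$. Whether $q_f$ can be reached from $q_0$ is PSPACE-hard. Indeed, the bits can hold the tape of a space-bounded Turing machine, and the control state can hold its state and head position.

For each bit, the net has a *cell* with places $c_0,c_1,d_0,d_1,idle,ack,k_0,k_1$. For $a\in\{0,1\}$, the cell has the transitions

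$$\mathsf{first}_a: c_a+k_a\to d_{1-a}+ack,\qquad \mathsf{second}_a: d_a+k_a\to idle .$$

Each control state $q$ is a place, with a transition $q\to0$. Each edge $e=(q,i,a,b,q')$ has two places $e'$ and $e''$ and three transitions, which act on cell $i$:

$$e_1: q\to e'+k_a,\qquad e_2: e'+ack\to e''+k_{1-a},\qquad e_3: e''+idle\to q'+c_b .$$

Finally, a transition $g$ consumes a token from a place $\mathit{off}$ and adds one to $k_0$ and $k_1$ of every cell. Initially $\mathit{off}$, $q_0$, and the place $c_0$ of each cell are marked.

*Simulation.* Assume that $g$ does not fire, and that each cell consists of a single token on $c_0$ or $c_1$, representing its bit. Let $e_1$ fire. If cell $i$ holds $c_{1-a}$, then nothing but $g$ is enabled. If it holds $c_a$, then the only continuation without $g$ is $\mathsf{first}_a\,e_2\,\mathsf{second}_{1-a}\,e_3$. This leaves a single token in the cell, on $c_b$. So the program reaches $q_f$ if and only if the net reaches a marking with $\mathit{off}=q_f=1$.

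*Boundedness.* The control places together hold at most one token. In each cell, $c_0,c_1,d_0,d_1,idle$ together hold exactly one. Suppose that transitions of type $e_3$ have fired $h$ times on a cell. Then the controller has completed $h$ accesses to it and begun at most $h+1$. Likewise, the cell has completed at least $h$ rounds of $\mathsf{first}$ and $\mathsf{second}$, and begun at most $h+1$. Hence $ack\le1$. Each access supplies each key at most once, and each completed round consumes each key once. Counting also $g$, each key place holds at most two tokens.

*The reduced state space.* Use $\{g\}$ initially. After that, if some cell is not idle, take the first such cell. Use its four transitions and all transitions $e_3$ that act on it. If all cells are idle, use $T$.

Under this strategy, a non-idle cell contains $c_b+k_0+k_1$ or $d_b+k_b+ack$ for some $b$. So exactly one member of its set is enabled, and that member conflicts only with members. Every other member needs an empty place among $c_0,c_1,d_0,d_1,idle$, and only members increase these places. Thus D0, R1, and R2 hold.

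After $g$, each cell is brought to $idle+ack$ in two steps. From there, an edge $e$ is executed as $e_1e_2e_3$, and two further steps restore $idle+ack$. So $|R|\le 2n+|Q|+4|E|+2$. From every r-state, the terminal state is reachable via a transition $q\to0$, unless it has already been reached. ∎

The second construction hides an arbitrary vector addition system with states (VASS). A VASS has control states $Q$, edges $E$, and $d$ nonnegative counters. Each edge increments or decrements one counter by 1. The initial configuration is $(q_0,0)$.

**Theorem 10.** *From a VASS one can construct in polynomial time a net and an **AG EF** terminating reduced state space of it that obeys the standard rules, with $|R|\le12d+|Q|+|E|+1$. A configuration $(q,c)$ is reachable in the VASS if and only if the net has a reachable marking in which*

$$q=1\quad\text{and}\quad run_i=1,\ \ x_i=v_i=0,\ \ y_i=c_i\quad\text{for }1\le i\le d. \tag{2}$$

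*Consequently, under the standard rules, late reachability is Ackermann-complete for nets without inhibitor arcs, and the set of reachable markings need not be semilinear.*

The idea is as follows. An increment puts a token on $x$, and a decrement takes one from $y$. Moving a token from $x$ to $y$ costs fuel $z$, which can only be made before the first decrement. A real execution can store as much fuel as it will need. In the reduced state space, fuel is burnt as soon as it is made. The place $v$ records the borrowed tokens that make this possible.

*Proof.* The net has a place for each control state and a place $halt$. For each counter it has a *gadget* with places $x,y,z,u,v,w,src,pump,ready,run,done$ and the following transitions. The index of the counter is omitted.

| name | rule | name | rule |
|---|---|---|---|
| lend | $src\to src+y+v$ | quit | $src\to0$ |
| fill | $pump+y+v\to pump+z+u$ | close | $pump\to ready$ |
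| move | $run+x+z\to run+y$ | stop | $run\to done$ |
| help | $u\to x+v$ | clrw | $done+w\to done+y$ |
| clrx | $done+x\to done$ | clrz | $done+z\to done+y$ |
| clrv | $ready+done+v\to ready+done$ | clry | $ready+halt+y\to ready+halt$ |

The set Ctrl of *controller transitions* contains

- $q\to q'+x$ for each increment edge,
- $q+ready+y\to q'+ready+w$ for each decrement edge, and
- $q\to halt$ for each control state.

Dec denotes the decrement transitions of the counter under discussion. Initially $q_0$ is marked, and each gadget holds $src+pump+run+y+v$.

*Simulation.* Take a run of the VASS with $n$ increments. In each gadget, fire $\text{fill}\,(\text{lend fill})^n\,\text{close}$. Now $x=y=v=0$ and $z=n+1$. Follow the run, firing move after each increment. The result satisfies (2).

Conversely, take an execution that ends in a marking satisfying (2). Then $halt$ and the places $done$ were never marked, so none of the clr transitions fired. The other gadget transitions preserve $x+y-v$, which is initially 0. Increment and decrement transitions change it by $+1$ and $-1$.

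When a decrement fires, $ready$ is marked, so fill can never fire again. From then on $v$ cannot decrease. Its final value is 0, so it is already 0. Therefore $x+y-v\ge0$ after every decrement. The controller transitions thus form a run of the VASS, and by (2) it ends in $(q,c)$.

*The reduced state space.* It has three phases. Call a gadget *prepared* if it holds $src+ready+done+y$.

In the first phase, the gadgets are prepared one after another, using rows 1 to 9 of the table below. The column "contents" omits $src$, which is marked in every row.

| row | contents | enabled members → next row | disabled members (scapegoat) |
|---|---|---|---|
| 1 | $pump,run,y,v$ | fill → 2, close → 8 | Dec, clrv, clry ($ready$) |
| 2 | $pump,run,z,u$ | help → 3 | |
| 3 | $pump,run,z,x,v$ | move → 1, stop → 4 | clrx, clrz ($done$) |
| 4 | $pump,done,z,x,v$ | clrx → 5 | move ($run$) |
| 5 | $pump,done,z,v$ | clrz → 6 | move ($run$) |
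| 6 | $pump,done,y,v$ | fill → 7, close → 9 | Dec, clrv, clry ($ready$) |
| 7 | $pump,done,z,u$ | help → 4 | |
| 8 | $ready,run,y,v$ | stop → 9 | move ($z$), fill ($pump$) |
| 9 | $ready,done,y,v$ | clrv → prepared | fill ($pump$) |
| 10 | $ready,done,y,x$ | clrx → prepared | move ($run$) |
| 11 | $ready,done,w$ | clrw → prepared | |
| 12 | $ready,done,y$ | clry → 13 | fill ($pump$), Ctrl (source state) |
| 13 | $ready,done$ | lend → 9, quit → finished | |

In the second phase, suppose that all gadgets are prepared and a control state $q$ is marked. The stubborn set consists of Ctrl and of fill and clry of every gadget. Its enabled members are exactly the controller transitions that leave $q$. The scapegoat of any other controller transition is its source state. That of fill is $pump$, and that of clry is $halt$. After an increment or a decrement, row 10 or 11 makes the gadget prepared again.

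The third phase begins when $halt$ is marked. The gadgets are finished one after another, using rows 12, 13, and 9. Row 12 is used whenever the current gadget is prepared. When all gadgets are finished, the marking is terminal.

Every set contains an enabled transition, so D0 holds. To check R1, note that nothing decreases $ready$, $done$, or $halt$. So two distinct transitions can conflict only if both are in Ctrl or both are in one of these groups:

- {lend, quit}, {fill, close}, or {move, stop};
- {move, clrx} or {move, clrz};
- {fill, clrv} or {fill, clry} ∪ Dec.

Each stubborn set contains all groups of each of its enabled members.

To check R2, note that nothing increases $pump$ or $run$. Only close increases $ready$, only stop increases $done$, and only fill increases $z$. Only members of Ctrl increase $halt$ or a control state. In each case, these transitions are in the set.

The three phases contribute at most $9d$, $|Q|+|E|$, and $3d+1$ states. The table shows that the current phase can always be completed, so the reduced state space is **AG EF** terminating.

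*Consequences.* VASS reachability is Ackermann-hard [13], [14]. Reachability for nets without inhibitor arcs, to which submarking reachability reduces, has an Ackermannian upper bound [15]. Finally, some VASS has a non-semilinear set of reachable configurations [16]. Fixing and projecting away coordinates preserves semilinearity, so the corresponding net has a non-semilinear set of reachable markings. ∎

## VI. Discussion

For a safe **AG EF** terminating net, one run of the basic strong stubborn set method is enough for all later reachability questions. Each of them becomes a satisfiability problem whose size is polynomial in the net and the reduced state space. In this respect the reduced state space behaves like a complete unfolding prefix. Theorem 6 also limits what reduction can achieve. If some marking of a safe net needs $D$ steps to be reached, then every non-ignoring reduced state space has more than $D/(4|P|+1)$ states, however well the strong stubborn sets are chosen.

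Beyond safe nets, R3 is sometimes free. This is so if each place is increased by only one process, and a stubborn set that contains an enabled transition of a process contains all transitions of that process.

In the worst case, R3 is expensive. Apply Theorem 9 to a program that counts to $2^n$ with $O(n)$ edges. The standard rules give $O(n)$ r-states, whereas Theorem 6 shows that every non-ignoring reduced state space obeying D3 has $\Omega(2^n/n)$. For the non-semilinear net of Theorem 10, every such state space is infinite, by Theorem 7. The cost of R3 on practical models has not been measured.

Two questions remain open. The query (2) leaves some places unspecified, so Theorem 10 does not determine the complexity of reaching a completely specified marking under the standard rules. Also, the proof of Theorem 5 uses D2 for every transition that it may have to add to an execution, so it does not directly cover weak stubborn sets.
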